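# Step-Size Thresholds of a Halpern-Type Scheme for Split Feasibility Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shehu's Halpern-type scheme solves consistent split feasibility problems for operators $A:E_1\to E_2$ between $p$-uniformly convex, uniformly smooth Banach spaces. Its steps must satisfy $\sup t_n\|A\|^p<\tau_0$, where $\tau_0$ depends only on $E_1$ and $p$. We study the largest constant $\tau(E_1,E_2)$ that can replace $\tau_0$. If $E_1$ is an infinite-dimensional $L_p$ space with $p\ge2$, no larger constant is valid for all $E_2$. For a fixed pair of spaces, however, $\tau=\tau_0$ if and only if $p=2$. For infinite-dimensional $L_p$ we prove that $\tau(L_p,L_p)\sim\tau_0\sim e\sqrt{2p}\,2^{1-p}$ as $p\to\infty$. Thus exponentially small steps are necessary for a universal convergence guarantee. The counterexamples are exactly periodic orbits, which occur both with small anchor weights and without an anchor.

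## 1. Introduction

Fix $1<q\le 2\le p<\infty$ with $\frac1p+\frac1q=1$. Call a nonzero real Banach space *admissible* if it is $p$-uniformly convex and uniformly smooth. Let $C\subset E_1$ and $Q\subset E_2$ be nonempty closed convex subsets of admissible spaces, and let $A:E_1\to E_2$ be a nonzero bounded linear operator. The split feasibility problem (SFP) of Censor and Elfving [4] asks for a point of
$$\Omega=\{x\in C: Ax\in Q\}.$$
It is *consistent* if $\Omega\neq\emptyset$.

Write $J$ for the duality mapping with gauge $t^{p-1}$, $P_Q$ for the metric projection and $\Pi_C$ for the Bregman projection. Put
$$G(x)=A^*J(Ax-P_QAx).$$
Schöpfer, Schuster and Louis [10] carried Byrne's CQ algorithm [3] over to Banach spaces in the form
$$x_{n+1}=\Pi_CJ^{-1}\big(Jx_n-t_nG(x_n)\big).\tag{1}$$
Wang [12] obtained strong convergence for a hybrid variant, with steps bounded by
$$\Big(\frac{q}{C_q\|A\|^q}\Big)^{\frac1{q-1}}=\frac{\tau_0(E_1)}{\|A\|^p},\qquad \tau_0(E_1):=\Big(\frac q{C_q}\Big)^{p-1}.$$
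Here $C_q$ is the smoothness constant of $E_1^*$. We always take its best value (see Lemma 2.1). Extending a Hilbert space result of Deepho and Kumam [6], Shehu proved the following theorem under the same bound.

**Theorem 1.1** ([11, Theorem 3.1]). *Let the SFP be consistent, let $u,x_1\in C$, and let $\alpha_n,\beta_n,\gamma_n\in(0,1)$ have sum $1$. Define*
$$\begin{cases}y_n=J^{-1}\big(Jx_n-t_nG(x_n)\big),\\ x_{n+1}=\Pi_CJ^{-1}\big(\alpha_nJu+\beta_nJx_n+\gamma_nJy_n\big).\end{cases}\tag{2}$$
*Assume that*

*(a) $\alpha_n\to0$;*

*(b) $\sum\alpha_n=\infty$;*

*(c) $\inf t_n>0$ and $\sup t_n\|A\|^p<\tau_0(E_1)$;*

*(d) $0<\liminf\gamma_n\le\limsup\gamma_n<1$.*

*Then $x_n\to\Pi_\Omega u$ in norm.*

In a Hilbert space with $p=2$, one has $\tau_0=2$, the classical optimal value. In $L_p$, by contrast, $\tau_0$ is exponentially small in $p$. The bound comes from the worst case of a single step, and it is not clear that an orbit can repeat this worst case indefinitely.

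**Question.** How far can the constant in condition (c) be increased?

Let $\tau(E_1,E_2)$ be the supremum of all $\sigma$ such that Theorem 1.1 remains true for the pair $(E_1,E_2)$ with $\sigma$ in place of $\tau_0(E_1)$. Below, $L_p$ denotes any infinite-dimensional real space $L_p(\mu)$. We prove three results.

1. For each $p\ge2$, the infimum of $\tau(L_p,E_2)$ over admissible $E_2$ is exactly $\tau_0(L_p)$. The same holds for Schatten classes and for $\ell_p(X)$ with $X$ admissible (Theorem 3.1 and Corollary 3.3).
2. For every admissible pair, $\tau(E_1,E_2)=\tau_0(E_1)$ if $p=2$, and $\tau(E_1,E_2)>\tau_0(E_1)$ if $p>2$ (Theorem 3.2). So for $p>2$ the infimum above is never attained.
3. As $p\to\infty$, both $\tau(L_p,L_p)$ and $\tau_0(L_p)$ are asymptotic to $e\sqrt{2p}\,2^{1-p}$. The counterexamples have $A=I$ and a one-point set $Q$ (Theorem 4.1).

To our knowledge, the earlier literature shows only that this step-size condition is sufficient when $p>2$. The best constants in the underlying $L_p$ inequalities are known [9, 13], but their optimality does not imply that any orbit diverges. The enlarged Bregman gradient steps of Bauschke, Bolte and Teboulle [2] require relative smoothness. That property already fails for $|x-1|^p$ relative to $|x|^p$ when $p>2$.

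Our examples exploit the asymmetry of the Bregman distance, which is quantified in [8]. At each iteration one coordinate makes an almost extremal jump, while all the others return slowly towards the starting point of that jump. Building a counterexample from the convex hull of a symmetric cycle is an idea used for the heavy-ball method in [7]. Our convergence proof puts a Bregman–Moreau envelope into the Lyapunov function, a device used for stochastic methods in [5].

## 2. Preliminaries

We refer to [10, 11] for the following standard facts. On an admissible space $E$, the map $J:E\to E^*$ is the derivative of $\|\cdot\|^p/p$. It is a strictly monotone bijection, and $J^{-1}$ is the derivative of $\|\cdot\|^q/q$. The Bregman distance
$$\Delta(x,y)=\tfrac1q\|x\|^p-\langle Jx,y\rangle+\tfrac1p\|y\|^p$$
satisfies $\Delta(x,y)+\Delta(y,x)=\langle Jx-Jy,x-y\rangle$ and
$$\Delta(x',y)-\Delta(x,y)=-\Delta(x,x')+\langle Jx-Jx',y-x'\rangle.\tag{3}$$
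For $x'\in C$ and $\xi\in E^*$,
$$x'=\Pi_CJ^{-1}\xi\iff\langle\xi-Jx',y-x'\rangle\le0\quad\text{for all }y\in C.\tag{4}$$

Put $r(x)=\operatorname{dist}(Ax,Q)$. The metric projection satisfies $\langle J(Ax-P_QAx),P_QAy-P_QAx\rangle\le0$. Therefore
$$\langle G(x),y-x\rangle\le r(x)^{p-1}\big(r(y)-r(x)\big).\tag{5}$$

Let $c=c(E)$ be the largest constant such that
$$\Delta(x,y)\ge\frac cp\|x-y\|^p\qquad(x,y\in E).\tag{6}$$
By Xu [13], a smooth space is $p$-uniformly convex if and only if $c>0$.

**Lemma 2.1.** *The least constant $C_q$ for which*
$$\|\xi-d\|^q\le\|\xi\|^q-q\langle d,J^{-1}\xi\rangle+C_q\|d\|^q\qquad(\xi,d\in E^*)$$
*is $c^{1-q}$. Hence $\tau_0(E)=q^{p-1}c(E)$.*

*Proof.* This is standard duality. With $\xi=Jx$, the Fenchel conjugate of $y\mapsto\Delta(x,x+y)$ is
$$d\mapsto\tfrac1q\big(\|\xi+d\|^q-\|\xi\|^q\big)-\langle d,x\rangle.$$
The conjugate of $c\|\cdot\|^p/p$ is $c^{1-q}\|\cdot\|^q/q$. Conjugation is an order-reversing involution on these functions, which proves the claim. ∎

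**Lemma 2.2** (Xu [14]). *Suppose that $V_n\ge0$ and $V_{n+1}\le(1-\lambda_n)V_n+\lambda_n\theta_n$, where $\lambda_n\in[0,1]$, $\sum\lambda_n=\infty$ and $\limsup\theta_n\le0$. Then $V_n\to0$.*

With $s_n=\gamma_nt_n$, scheme (2) becomes
$$x_{n+1}=\Pi_CJ^{-1}\big(Jx_n-s_nG(x_n)+\alpha_n(Ju-Jx_n)\big).\tag{7}$$
Algorithm (1) is the case $\alpha_n=0$, $s_n=t_n$.

**Definition 2.3.** A consistent SFP *cycles above* $\sigma$ if there are $N\ge2$ distinct points $z_k\in C$, indexed modulo $N$, with the following property. For each $\sigma'>\sigma$ there is $\alpha_*>0$ such that (7), started at $x_1=z_1$, gives $x_n=z_n$ for all $n$ whenever
$$u\in C,\qquad 0\le\alpha_n\le\alpha_*,\qquad s_n\|A\|^p\ge\sigma'\qquad(n\ge1).$$

If such a problem exists, then $\tau(E_1,E_2)\le\sigma$. Indeed, given a constant step $t$ with $t\|A\|^p>\sigma$, take $\gamma_n=\gamma<1$ with $\gamma t\|A\|^p>\sigma$. Take $\alpha_n=1/(n+n_0)$ with $n_0$ large and $\beta_n=1-\gamma-\alpha_n$. Then (a), (b) and (d) hold, but $\{x_n\}$ does not converge, even weakly.

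**Lemma 2.4.** *Let $C$ be the convex hull of $N\ge2$ distinct points $z_k$, and let the SFP be consistent. Suppose that for some $\Gamma>0$,*
$$0<\Gamma\langle Jz_k-Jz_{k+1},z_j-z_{k+1}\rangle\le\langle G(z_k),z_j-z_{k+1}\rangle\qquad(j\not\equiv k+1).\tag{8}$$
*Then the SFP cycles above $\|A\|^p/\Gamma$.*

*Proof.* Let $\eta>0$ be the least of the right-hand sides in (8). If $s_n\ge s>1/\Gamma$ and $j\not\equiv k+1$, then
$$\langle Jz_k-s_nG(z_k)+\alpha_n(Ju-Jz_k)-Jz_{k+1},\,z_j-z_{k+1}\rangle\le-(s-1/\Gamma)\eta+\alpha_nM,$$
where $M=2\max_k\|z_k\|^{p-1}\operatorname{diam}C$. For small $\alpha_n$ this is negative. By convexity and (4), $x_n=z_k$ then implies $x_{n+1}=z_{k+1}$. ∎

We now construct the cycles. Let $X$ be admissible, and suppose that $E_1$ contains $\ell_p^N(X)$ isometrically. Given $\xi,d\in X^*$ with $\|d\|=1$, define
$$a_i=J^{-1}\Big(\xi-\frac iNd\Big),\qquad v_i=\langle d,a_i\rangle\quad(0\le i<N),\qquad\bar v=\frac1N\sum_{i=0}^{N-1}v_i.$$
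Strict monotonicity gives $v_0>v_1>\dots>v_{N-1}$. Reading indices modulo $N$, put
$$z_k=(a_{i-k})_{i=0}^{N-1}\in\ell_p^N(X),\qquad C=\operatorname{conv}\{z_0,\dots,z_{N-1}\}.\tag{9}$$

**Lemma 2.5.** *Let $e_0,\dots,e_{N-1}\in E_2$, and suppose that $Ay=\sum_i\langle d,y_i\rangle e_i$ for $y\in\ell_p^N(X)$. Suppose also that $\bar v\sum_ie_i\in Q$ and that there are numbers $g_i$ with*
$$\langle J(Az_k-P_QAz_k),e_i\rangle=g_{i-k}\qquad\text{for all }i,k.$$
*If*
$$\Gamma:=g_0-\frac{v_0-v_{N-1}}{v_{N-2}-v_{N-1}}\sum_{i=1}^{N-1}|g_i|>0,\tag{10}$$
*then the SFP cycles above $\|A\|^p/\Gamma$.*

*Proof.* The operator $A$ maps the mean of the $z_k$ to $\bar v\sum_i e_i$, so the problem is consistent. Let $j\not\equiv k+1$, and let $m\in\{0,\dots,N-2\}$ be congruent to $k-j$.

As a functional on $\ell_p^N(X)$, the difference $Jz_k-Jz_{k+1}$ has $k$-th component $d-d/N$. All its other components equal $-d/N$. The components of $z_j-z_{k+1}$ sum to zero, so
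$$\langle Jz_k-Jz_{k+1},z_j-z_{k+1}\rangle=v_m-v_{N-1}\ge v_{N-2}-v_{N-1}>0.$$
On the other hand,
$$\begin{aligned}\langle G(z_k),z_j-z_{k+1}\rangle&=\sum_ig_i(v_{i+m}-v_{i-1})\\&\ge g_0(v_m-v_{N-1})-(v_0-v_{N-1})\sum_{i\ge1}|g_i|\\&\ge\Gamma(v_m-v_{N-1}).\end{aligned}$$
Lemma 2.4 applies. ∎

The last lemma says that, when $p>2$, a step that is nearly extremal for the Bregman estimate must reduce the residual.

**Lemma 2.6.** *Let $p>2$, $c=c(E_1)$ and $\tau_0=\tau_0(E_1)$. There is $\varepsilon\in(0,1)$, depending only on $p$, $c$ and $E_2$, with the following property. If $\|A\|=1$, $0<s\le\tau_0+\varepsilon$, $x,h\in E_1$ and*
$$s\langle G(x),h\rangle-\frac cp\|h\|^p-s\,r(x)^p>-\varepsilon\big(s\,r(x)^p+\|h\|^p\big),\tag{11}$$
*then $r(x-h)\le\frac q2\,r(x)$ and $\|h\|\le2r(x)$.*

*Proof.* Take $\varepsilon<c/p$. Then (11) forces $r:=r(x)>0$. Set
$$e=\frac{Ax-P_QAx}r,\qquad y=\frac{Ah}r,\qquad\mu=\langle Je,y\rangle,\qquad\ell=\frac{\|h\|}r.$$
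We have $\|e\|=1$, $\mu\le\|y\|\le\ell$ and $r(x-h)\le r\|e-y\|$. Inequality (11) reads $s(\mu-1+\varepsilon)>(c/p-\varepsilon)\ell^p$. It follows that $\mu>1-\varepsilon$ and
$$(\tau_0+\varepsilon)(\mu-1+\varepsilon)>(c/p-\varepsilon)\ell^p.\tag{12}$$

Suppose that the conclusion fails along a sequence $\varepsilon_j\to0$. By (12), the corresponding $\mu_j$ and $\ell_j$ are bounded. Along a subsequence they have limits $\mu\le\ell$ satisfying $q^{p-1}(\mu-1)\ge\ell^p/p$. Young's inequality gives $q^{p-1}(\ell-1)\le\ell^p/p$, with equality only for $\ell=q$. Hence $\mu=\ell=q$.

Consequently $\|y_j/q\|\to1$ and $\|e_j+y_j/q\|\ge1+\mu_j/q\to2$. Uniform convexity of $E_2$ yields $y_j-qe_j\to0$. Thus $\|e_j-y_j\|\to q-1<q/2$ and $\ell_j\to q<2$, a contradiction. ∎

## 3. Main Results

**Theorem 3.1.** *Let $p>2$, and let $X$ and $E_1$ be admissible. Suppose that $E_1$ contains $\ell_p^N(X)$ isometrically for every $N$. For each $\sigma>\tau_0(X)$, there are a finite-dimensional admissible space $E_2$ and an SFP that cycles above $\sigma$. The set $C$ can be taken to be a polytope and $Q$ a single point.*

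*Proof.* Let $C_q$ be the constant of $X^*$. For $\xi,d\in X^*$ with $\|d\|=1$, put $v(t)=\langle d,J^{-1}(\xi-td)\rangle$ and
$$\varphi(t)=\int_0^t\big(v(0)-v(s)\big)\,ds=\frac{\|\xi-td\|^q-\|\xi\|^q}q+t\langle d,J^{-1}\xi\rangle.$$
The function $\varphi$ is convex, and $\varphi(t)\le C_qt^q/q$ for $t\ge0$. By homogeneity and the minimality of $C_q$, the supremum of $\varphi(1)$ over all $\xi,d$ is $C_q/q$.

Since $q<2$, we can fix $\eta>0$ with $(1+\eta)^q<1+2\eta$. If $\varphi'(1)\ge2\varphi(1)$, convexity gives
$$(1+2\eta)\varphi(1)\le\varphi(1+\eta)\le\frac{C_q}q(1+\eta)^q.$$
This is impossible when $\varphi(1)$ is close to $C_q/q$. We may therefore choose $\xi,d$ so that
$$\varphi(1)^{1-p}<\sigma,\qquad\varphi'(1)<2\varphi(1).$$

Use these $\xi,d$ in (9), so that $v_i=v(i/N)$. As $N\to\infty$,
$$v_0-\bar v\to\varphi(1),\qquad\bar v-v_{N-1}\to\varphi'(1)-\varphi(1)<\varphi(1).$$
Fix $N$ so large that the vector $w=(v_i-\bar v)_{i=0}^{N-1}$ satisfies
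$$w_0^{1-p}<\sigma,\qquad|w_i|<w_0\quad(i\ge1).\tag{13}$$

By the Hahn–Banach theorem, extend each functional $y\mapsto\langle d,y_i\rangle$ from $\ell_p^N(X)$ to a norm-one functional $f_i$ on $E_1$. Put $Ax=(f_i(x))_i$ and $Q=\{(\bar v,\dots,\bar v)\}$. For $m\ge2$, let $E_2$ be $\mathbb R^N$ with the norm
$$\|y\|_{(m)}=\Big(\|y\|_m^p+\frac1m\|y\|_p^p\Big)^{1/p}.$$
This norm is smooth, hence uniformly smooth since the dimension is finite. The second summand ensures (6) with a positive constant. So $E_2$ is admissible.

The norm is invariant under permutations of the coordinates. With $e_i$ the unit vectors, the numbers $g_i$ of Lemma 2.5 are therefore the coordinates of $Jw$:
$$g_i=\Big[\|w\|_m^{p-1}\Big(\frac{|w_i|}{\|w\|_m}\Big)^{m-1}+\frac{|w_i|^{p-1}}m\Big]\operatorname{sgn}w_i.$$
Let $m\to\infty$. By (13), $g_0\to w_0^{p-1}$ and $g_i\to0$ for $i\ge1$. The norms tend to the maximum norm uniformly on bounded sets, so $\|A\|\to1$. Hence $\|A\|^p/\Gamma\to w_0^{1-p}<\sigma$, and Lemma 2.5 completes the proof for large $m$. ∎

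The space $E_2$ in Theorem 3.1 depends on $\sigma$. The next theorem shows that no single space can serve for all $\sigma>\tau_0(E_1)$.

**Theorem 3.2.** *Let $E_1$ and $E_2$ be admissible.*

*(i) If $p=2$, then $\tau(E_1,E_2)=\tau_0(E_1)$.*

*(ii) If $p>2$, then $\tau(E_1,E_2)>\tau_0(E_1)$.*

*Proof.* Write $c=c(E_1)$ and $\tau_0=q^{p-1}c$.

(i) We show that $\tau(E_1,E_2)\le2^{p-1}c$ for every $p\ge2$. For $p=2$, this and Theorem 1.1 give the assertion.

Let $\sigma>2^{p-1}c$. There are $z_0\ne z_1$ such that, with $\ell=\|z_0-z_1\|$,
$$\langle Jz_0-Jz_1,z_0-z_1\rangle<2^{1-p}\sigma\ell^p.$$
Otherwise the formula $\Delta(x,y)=\int_0^1\langle J(x+t(y-x))-Jx,y-x\rangle\,dt$ would give $c\ge2^{1-p}\sigma$.

Choose a norm-one functional $f$ with $f(z_0-z_1)=\ell$ and a unit vector $e\in E_2$. Put
$$Ax=f(x)e,\qquad C=[z_0,z_1],\qquad Q=\{A(z_0+z_1)/2\}.$$
Then $\|A\|=1$ and $G(z_0)=-G(z_1)=(\ell/2)^{p-1}f$. Thus (8) holds with $N=2$ and $\Gamma=1/\sigma$, and the problem cycles above $\sigma$.

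(ii) Take $\varepsilon$ from Lemma 2.6, fix $\rho\in(q/2,1)$, and set
$$\lambda=\frac\varepsilon2,\qquad\omega=\frac cp(1-\rho)^p,\qquad\kappa_0=\frac{\lambda\omega}2\big(\rho^p-(q/2)^p\big).$$
Choose $\sigma\in(\tau_0,\tau_0+\varepsilon]$ such that
$$\sigma\big((\sigma/\tau_0)^{q-1}-1\big)\le\kappa_0.\tag{14}$$
This number depends only on $p$ and the two spaces. We prove that Theorem 1.1 holds with $\sigma$ in place of $\tau_0$.

Divide $A$ and $Q$ by $\|A\|$ and multiply $t_n$ by $\|A\|^p$. This leaves the iterates unchanged, so we may assume that $\|A\|=1$. Then $r$ is $1$-Lipschitz, and $0<\inf s_n\le\sup s_n\le\sigma$.

For $x\in C$, define
$$F(x)=\min_{y\in C}\big\{\omega\,r(y)^p+\Delta(x,y)\big\}.$$
A minimizer $\hat x$ exists because the objective is convex, continuous and coercive in $y$. Comparing with $y=x$ and using (6), we get
$$F(x)\le\omega r(x)^p,\qquad r(\hat x)\le r(x),\qquad\|x-\hat x\|\le r(x).\tag{15}$$
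If $r(y)<\rho r(x)$, then $\|x-y\|\ge(1-\rho)r(x)$, and so $\Delta(x,y)\ge\omega r(x)^p$. Hence
$$F(x)\ge\omega\rho^pr(x)^p.\tag{16}$$

Put $x^*=\Pi_\Omega u$, $r_n=r(x_n)$, $h_n=x_n-x_{n+1}$, $\zeta_n=Ju-Jx_n$, and
$$V_n=\Delta(x_n,x^*)+\lambda F(x_n),\qquad B_n=s_n\langle G(x_n),h_n\rangle-\frac cp\|h_n\|^p.$$
Relations (3)–(7) give, for every $y\in C$,
$$\Delta(x_{n+1},y)-\Delta(x_n,y)\le B_n+s_nr_n^{p-1}\big(r(y)-r_n\big)+\alpha_n\langle\zeta_n,x_{n+1}-y\rangle.\tag{17}$$
In particular,
$$\Delta(x_{n+1},x^*)-\Delta(x_n,x^*)\le B_n-s_nr_n^p+\alpha_n\langle\zeta_n,x_n-x^*\rangle+\alpha_n\|\zeta_n\|\|h_n\|.\tag{18}$$
Each index $n$ falls into one of two cases.

*Case 1: $B_n-s_nr_n^p\le-\varepsilon(s_nr_n^p+\|h_n\|^p)$.* Then $B_n\le s_nr_n^p$. Apply (17) with $y=\hat x_n$ and use (15) to obtain
$$F(x_{n+1})-F(x_n)\le s_nr_n^p+\alpha_n\|\zeta_n\|\big(r_n+\|h_n\|\big).$$
Add $\lambda$ times this inequality to (18). The terms on the right without $\alpha_n$ sum to at most $-\frac\varepsilon2(s_nr_n^p+\|h_n\|^p)$.

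*Case 2: the inequality of Case 1 fails.* Lemma 2.6 gives $r_{n+1}\le\frac q2r_n$ and $\|h_n\|\le2r_n$. By (15) and (16),
$$\lambda\big(F(x_{n+1})-F(x_n)\big)\le-2\kappa_0r_n^p.$$
Moreover,
$$B_n\le\max_{\ell\ge0}\Big(s_nr_n^{p-1}\ell-\frac cp\ell^p\Big)=s_n(s_n/\tau_0)^{q-1}r_n^p,$$
so $B_n-s_nr_n^p\le\kappa_0r_n^p$ by (14). The terms without $\alpha_n$ now sum to at most $-\kappa_0r_n^p$.

Write $m_n=r_n+\|h_n\|$. Since $\inf s_n>0$, the two cases yield a constant $\kappa>0$ such that, for all $n$,
$$V_{n+1}-V_n\le-3\kappa m_n^p+\alpha_n\langle\zeta_n,x_n-x^*\rangle+2\alpha_n\|\zeta_n\|m_n.\tag{19}$$
By (6), $\|\zeta_n\|^q$ is bounded by a constant multiple of $1+V_n$. Young's inequality therefore gives a constant $K$ with
$$2\alpha_n\|\zeta_n\|m_n\le\kappa m_n^p+K\alpha_n^q(1+V_n).$$
Also, $\langle Jx_n-Jx^*,x_n-x^*\rangle\ge\Delta(x_n,x^*)$ and (15) imply
$$\langle\zeta_n,x_n-x^*\rangle\le\langle Ju-Jx^*,x_n-x^*\rangle-V_n+\lambda\omega r_n^p.$$
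For large $n$ we have $\alpha_n\lambda\omega\le\kappa$ and $K\alpha_n^{q-1}\le\frac12$. For such $n$, (19) gives
$$V_{n+1}\le\Big(1-\frac{\alpha_n}2\Big)V_n+\alpha_n\theta_n,\qquad\theta_n=\langle Ju-Jx^*,x_n-x^*\rangle+K\alpha_n^{q-1}-\frac{\kappa r_n^p}{\alpha_n}.\tag{20}$$
By (6) and Young's inequality, $\theta_n\le K'+V_n/4$ for some constant $K'$. Hence $V_{n+1}\le\max\{V_n,4K'\}$ for large $n$, and $\{x_n\}$ is bounded.

It remains to check that $\limsup\theta_n\le0$. Suppose instead that $\theta_{n_j}\ge\eta>0$. Then $r_{n_j}^p=O(\alpha_{n_j})$, so $r_{n_j}\to0$. Passing to a further subsequence, $x_{n_j}\rightharpoonup z\in C$. Since $r$ is convex and continuous, $r(z)=0$, that is, $z\in\Omega$. Then (4), applied to $\Omega$, gives
$$\limsup_j\theta_{n_j}\le\langle Ju-Jx^*,z-x^*\rangle\le0,$$
a contradiction. Lemma 2.2 and (20) now give $V_n\to0$, and $x_n\to x^*$ by (6). ∎

**Corollary 3.3.** *Let $E_1=L_p$ with $p\ge2$, or let $E_1$ be an admissible space containing $E_1\oplus_pE_1$ isometrically. Then*
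$$\inf\{\tau(E_1,E_2):E_2\text{ admissible}\}=\tau_0(E_1),$$
*and the infimum is attained if and only if $p=2$.*

*Proof.* Integration of the scalar inequality (6) shows that $c(L_p)=c(\mathbb R)$. For $p>2$, apply Theorem 3.1 with $X=\mathbb R$ in the first case and $X=E_1$ in the second. Theorem 3.2 gives the remaining assertions. ∎

The second case includes the Schatten class $S_p$ and the spaces $\ell_p(X)$ with $X$ admissible.

For $1<\nu\le2$, the space $L_\nu$ is admissible with $p=2$, and its best constant is $c=\nu-1$ (see [1, 13]). Theorem 3.2(i) thus gives an exact value.

**Corollary 3.4.** *Let $p=2$ and $1<\nu\le2$. Then $\tau(L_\nu,E_2)=2(\nu-1)$ for every admissible $E_2$.*

## 4. An Application

Corollaries 3.2 and 4.1 of [11] specialize Theorem 1.1, respectively, to $E_1=E_2=L_p$ and to the constrained linear inverse problem
$$Ax=b,\qquad x\in C.\tag{21}$$
The latter is the SFP with $Q=\{b\}$, for which (1) is the projected Landweber method. By Theorem 3.2, the step-size bound can be improved in these settings when $p>2$. We now show that the possible relative gain in $L_p$ tends to zero as $p\to\infty$, even for $A=I$.

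**Theorem 4.1.** *Put $T_p=e\sqrt{2p}\,2^{1-p}$. There are absolute constants $K$ and $p_0$ such that, for $p\ge p_0$,*
$$\Big(1-\frac{K\ln^2p}p\Big)T_p\le\tau_0(L_p)<\tau(L_p,L_p)\le\Big(1+\frac{K\ln^2p}p\Big)T_p.\tag{22}$$
*More precisely, there is a problem (21) in $L_p$ that cycles above the right-hand side of (22), in which $A=I$, $C$ is the convex hull of $\lceil2p\rceil$ points, and $b$ is their mean.*

*Proof.* The middle inequality is Theorem 3.2(ii). Write $\delta=1/(p-1)$.

*The lower bound.* We estimate $c(\mathbb R)=\inf_{x\ne y}p\Delta(x,y)/|x-y|^p$. The ratio equals $1$ for $x=0$, so by homogeneity we may take $x=1$. For $y\ge0$ the ratio is at least $1$, because $|t^{p-1}-1|\ge|t-1|^{p-1}$ for $t\ge0$. For $y=-\theta\le0$ it equals
$$\frac{\theta^p+p\theta+p-1}{(1+\theta)^p}.$$
Its derivative has the sign of $\theta^{p-1}-(p-1)\theta-(p-2)$, which is negative on $[0,1]$. So it suffices to consider $\theta\ge1$.

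Put $M=2p-1$. For $\theta\ge1$ the numerator is at least $\theta^p+M$, and Hölder's inequality gives $(1+\theta)^p\le(\theta^p+M)(1+M^{-\delta})^{p-1}$. Using $\cosh t\le e^{t^2/2}$, we conclude that
$$c(\mathbb R)\ge(1+M^{-\delta})^{1-p}=\frac{2^{1-p}\sqrt M}{\cosh^{p-1}(\frac\delta2\ln M)}\ge2^{1-p}\sqrt M\,e^{-\delta\ln^2M/8}.$$
Since $\tau_0(L_p)=q^{p-1}c(\mathbb R)$ and $q^{p-1}=e(1+O(1/p))$, the first inequality in (22) follows.

*The upper bound.* Let $N=\lceil2p\rceil$. Choose nonnegative, disjointly supported unit vectors $e_0,\dots,e_{N-1}$ in $L_p$. They span an isometric copy of $\ell_p^N$. Use (9) with
$$X=\mathbb R,\qquad d=1,\qquad\xi=\frac{N-1}{N^2},$$
and take $A=I$ and $b=\bar v\sum_ie_i$. Then $b$ is the mean of the $z_k$. In Lemma 2.5 we have $g_i=|v_i-\bar v|^{p-2}(v_i-\bar v)$, where
$$N^\delta v_0=(1-1/N)^\delta,\qquad N^\delta v_i=-(i-1+1/N)^\delta\quad(1\le i<N).$$

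The numbers $N^\delta v_i$ for $i\ge1$, and hence also $N^\delta\bar v$, equal $-1+O(\ln p/p)$, uniformly in $i$. For large $p$ it follows that $|g_i|\le1/N$ for all $i\ge1$. Also $v_0-v_{N-1}\le2$, and $v_{N-2}-v_{N-1}\ge\delta/N$ by the mean value theorem. Thus (10) gives
$$\Gamma\ge g_0-2N(p-1).\tag{23}$$

Put $R=N^\delta(v_0-\bar v)$, so that $g_0=R^{p-1}/N$. We use $t^\delta\ge1+\delta\ln t$ together with
$$\prod_{i=1}^{N-1}(i-1+1/N)\ge\frac{(N-2)!}N\ge N^{N-3}e^{-N}.$$
These inequalities give
$$\begin{aligned}R&=\Big(1-\frac1N\Big)^{1+\delta}+\frac1N\sum_{i=1}^{N-1}\Big(i-1+\frac1N\Big)^\delta\\&\ge2-\frac2N+\delta(\ln N-1)-O\Big(\frac{\ln p}{p^2}\Big).\end{aligned}$$
Taking logarithms and using $(p-1)/N=\frac12+O(1/p)$, we obtain
$$(p-1)\ln\frac R2\ge\frac12\ln N-1-O\Big(\frac{\ln^2p}p\Big).$$
Hence
$$g_0\ge\frac{2^{p-1}}{e\sqrt N}\Big(1-O\Big(\frac{\ln^2p}p\Big)\Big).$$
The term subtracted in (23) is exponentially smaller than this. Therefore $\Gamma>0$ and $1/\Gamma\le(1+O(\ln^2p/p))\,T_p$ for large $p$. Lemma 2.5 finishes the proof. ∎

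Allowing a larger set $Q$ gives an explicit bound for every $p>2$.

**Example 4.2.** Let $p>2$ and $N=\lceil p\rceil+2$. Keep $A=I$, $X=\mathbb R$, $d=1$ and vectors $e_i$ as above, but take $\xi=1/(2N)$. Then
$$(2N)^\delta v_0=1,\qquad(2N)^\delta v_i=-(2i-1)^\delta\quad(1\le i<N).$$
Let
$$Q=\Big\{y\in L_p:\ y\le v_1\sum_ie_i\ \text{ a.e.}\Big\}.$$

For integers $m\ge3$ we have $1\cdot3\cdots(2m+1)\ge e^{2(m-1)}$, since $105>e^4$ and all later factors exceed $e^2$. With $m=\lceil p\rceil$, this gives
$$\sum_{i=1}^{N-1}(2i-1)^\delta\ge N-1+\delta\ln\big(1\cdot3\cdots(2N-3)\big)\ge N+1.$$
Thus $\bar v\le v_1$, and $\bar v\sum_ie_i\in Q$.

The projection $P_Q$ is pointwise truncation. So $g_0=(v_0-v_1)^{p-1}=2^{p-2}/N$ and $g_i=0$ for $i\ge1$. Lemma 2.5 yields
$$\tau(L_p,L_p)\le\big(\lceil p\rceil+2\big)\,2^{2-p}\qquad(p>2).$$
The right-hand side is less than $1$ for $p\ge5$. In these spaces, the natural step $t_n=1/\|A\|^p$ can make both (1) and (2) periodic.

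**Remark 4.3.** We close with three comments on the scope of the results.

1. The assumption that $E_1$ is $p$-uniformly convex cannot be dropped from Theorem 1.1, however small a positive constant is used in (c). The proof of Theorem 3.2(i) needs only that $E_1$ is reflexive, smooth and strictly convex. If $c(E_1)=0$, it produces a problem that cycles above any given $\sigma>0$.

2. Steps below the threshold can be very slow on easy problems. Take $A=I$, $C=L_p$, $Q=\{0\}$, $u=x_1\ne0$ and $s_n\le\tau:=\tau(L_p,L_p)<1$. Then $Jx_n=\xi_nJu$ with $(1-\tau)\xi_n\le\xi_{n+1}\le1$. So $\|x_n\|\ge(1-\tau)^{(n-1)/(p-1)}\|u\|$. By Theorem 4.1, for large $p$ it takes at least a constant multiple of $\sqrt p\,2^p$ iterations to halve the error.

3. The cycles require the anchor weights to be small from the first iteration. Every sequence satisfying (a) has this property after finitely many terms are discarded. We do not determine $\tau(L_p,L_p)$ exactly for a fixed $p>2$, and we make no claim about steps chosen adaptively or by line search.
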